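# The Initial Transient Problem for Finite Hidden Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the deletion of a "warm-up period" when only the output of a simulation is seen. The output is a finite-valued, possibly noisy, function of a finite irreducible Markov chain with non-unit eigenvalues $\lambda_i$. For a known model, we construct one randomized deletion point, determined from the whole output path, after which the output is exactly stationary for every initial state. This point is of order $\kappa=\sum_i|1-\lambda_i|^{-1}$ in probability, uniformly over models. For reversible chains, $\kappa$ is Kemeny's constant. We then give an algorithm that uses one run and no knowledge of the model. Under an identifiability condition, met in particular by every reversible chain, it attains stationarity asymptotically with the same order of deletion. Conversely, every aperiodic reversible chain with at least three states and distinct eigenvalues has a binary output for which deletion of order $\kappa$ is necessary. Examples show that neither identifiability nor finiteness can be dropped.

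## 1 Introduction

A steady-state simulation is usually started from a convenient state, and its first observations are then discarded. To fix ideas, let $X=(X_n:n\ge0)$ be an irreducible Markov chain on $d\ge2$ states, with transition matrix $P$ and stationary distribution $\pi$. The analyst records only an output $Y=(Y_n:n\ge 0)$ with values in a finite set $A$. Given $X$, the $Y_n$ are independent, and $Y_n=a$ with probability $o(X_n,a)$. We call $o$ the *sensor*; the usual case $Y_n=f(X_n)$ is that of a noiseless sensor.

Let $Q_x$ be the law of $Y$ on $\Omega=A^{\mathbb Z_+}$ when $X_0=x$. Let $Q=\sum_x\pi(x)Q_x$ be the stationary law, and let $\theta$ be the shift on $\Omega$.

Glynn [7] set out four requirements for a deletion point $T(t)$ chosen after a run of length $t$. Phrased for the output, they are:

- **a** $0\le T(t)\le t$;
- **b** $T(t)$ is a function of $Y_0,\dots,Y_t$ and of independent randomization;
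- **c** $\|\mathrm P_x(\theta^{T(t)}Y\in\cdot)-Q\|\to0$ in total variation as $t\to\infty$;
- **d** $(T(t):t\ge0)$ is tight under $\mathrm P_x$.

We call the family *valid* if these hold for every $x$. The difficulty lies in combining c with d. For example, a tight deletion point independent of the data leaves a non-vanishing fraction $\mathrm E\lambda^{T(t)}$ of any transient associated with an eigenvalue $\lambda\in(0,1)$.

When the state itself is observed, it is shown in [7] that a rule of Glynn and Iglehart [8] is valid; see also Awad and Glynn [4]. In the limit, that rule deletes up to the hitting time of an independent sample from $\pi$. Let $\lambda_1,\dots,\lambda_{d-1}$ be the non-unit eigenvalues of $P$, with multiplicity, and put
$$K=\sum_i\frac1{1-\lambda_i},\qquad \kappa=\sum_i\frac1{|1-\lambda_i|}.$$
The mean of that hitting time is Kemeny's constant $K$ (see [1]). For reversible chains, $\kappa=K$.

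This rule needs to see the state, as do the exact algorithms for unknown finite chains in [3], [11] and [13]. The rules in common use see only the output, and they can misjudge the transient; see Wang and Glynn [16]. This paper shows that valid output-based rules exist, and that for reversible chains they need delete no more, in order of magnitude, than the rule of [8]. This holds however little the sensor reveals.

The proof joins the two approaches, spectral and data-driven, that are treated separately in [7]. Section 2 derives a new kind of convergence bound from the eigenvalues. Section 3 uses it to construct, for a known model, an exact rule with $\mathrm P_x(T>s)\le C_*(\kappa/s)^{1/7}$, where $C_*$ is absolute. Section 4 gives one algorithm that is valid, with the same bound in the limit, for all identifiable models. Section 5 contains the lower bounds and counterexamples.

## 2 A Relative Bound on the Rate of Convergence to Stationarity

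With a weak sensor, the transient is small, but so is our ability to cancel it by reacting to the data. We therefore need to compare the transient with the fluctuations available to cancel it.

In this section, $Q$ is any stationary law on $\Omega$. Fix a version of the conditional probabilities and set
$$Lf(y)=\sum_{a\in A}Q(Y_0=a\mid\theta Y=y)\,f(ay).$$
Then $L$ is positive, $L1=1$, and $\int g\,Lf\,dQ=\int (g\circ\theta)f\,dQ$. Thus, if $Y$ has density $f$ with respect to $Q$, then $\theta Y$ has density $Lf$.

Finite-dimensional subspaces of $L^\infty(Q)$ are represented by fixed bounded versions of a basis. Since $L$ respects null sets, the countably many linear identities used below hold for all members of such a space outside one null set, which we discard.

Fix an integer $N\ge2$, let $\beta=1-1/N$, and put
$$G=(1-\beta)\sum_{n\ge0}\beta^nL^n,\qquad p(z)=\sum_np_nz^n=\frac{(1-\beta)z^N}{1-\beta z},\qquad \|f\|_y=\big(p(L)|f|\big)(y).$$
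Here $p(L)=L^NG$. Because $\beta LG|f|\le G|f|$, each seminorm $\|\cdot\|_y$ satisfies
$$\|Lf\|_y\le\beta^{-1}\|f\|_y. \tag{1}$$

For a $k$-dimensional space $U$ of bounded functions, let $\Lambda_U(y)\in[0,\infty]$ be the infimum of the constants $\Lambda$ such that $|h(y)|\le\Lambda\|h\|_y$ for all $h\in U$. We first claim that
$$\int\log^+\Lambda_U\,dQ\le4k. \tag{2}$$

To see this, identify $U$ with $\mathbb R^k$, with Euclidean norm $|\cdot|_2$. For $\eta>0$, put $s_h(y)=|h(y)|+\eta|h|_2$. Let $Z(y)$ be the symmetric convex body with support function $h\mapsto Gs_h(y)$. The function $\log\operatorname{vol}Z$ is bounded. For $m\ge1$, the identity
$$Gs_h=\beta^mL^mGs_h+(1-\beta)\sum_{n<m}\beta^nL^ns_h$$
expresses $Z(y)$ as a Minkowski sum $Z'(y)+Z''(y)$.

The body $\beta^{-m}Z'(y)$ is a Minkowski average of the bodies $Z(wy)$, $w\in A^m$. By the Brunn–Minkowski inequality, log-volume is concave under such averages. Hence
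$$\log\operatorname{vol}Z'\ge km\log\beta+L^m\log\operatorname{vol}Z.$$

Let $R_m(y)=\max_{h\ne0}Gs_h(y)/(\beta^mL^mGs_h(y))$. Some $v\in Z''$ has gauge $R_m-1$ with respect to $Z'$. No chord of $Z'$ parallel to $v$ is longer than the central one, whose length is $2|v|_2/(R_m-1)$. Adding the segment $[-v,v]$ lengthens each such chord by $2|v|_2$. Therefore $\operatorname{vol}Z\ge R_m\operatorname{vol}Z'$. Since $L$ preserves integrals, we conclude that
$$\int\log R_m\,dQ\le km\log(1/\beta)\le 2km/N.$$

Now $s_h/N=Gs_h-\beta LGs_h\le(\log R_1)Gs_h$, and $Gs_h\le R_N\,p(L)s_h$. It follows that
$$\log^+\max_{h\neq 0}\frac{s_h}{p(L)s_h}\le N\log R_1+\log R_N.$$
Integrating, and letting $\eta\downarrow0$ by Fatou's lemma, proves (2).

We now bring in the eigenvalues. Let $W\subset L^\infty(Q)$ be finite-dimensional and $L$-invariant. Suppose that the eigenvalues $\mu_i$ of $L$ on $W$, listed with multiplicity, lie in the open unit disc, and that
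$$\tau\ge\max\Big(1,\sum_i\frac1{1-|\mu_i|}\Big),\qquad N\ge16\tau. \tag{3}$$
We shall split $p(L)$ into pieces, in such a way that the pieces of high rank are very small.

Let $\delta$ range over $1,\frac12,\frac14,\dots,\delta_*$, where $1/(2\tau)<\delta_*\le1/\tau$. Call $\mu_i$ *$\delta$-fast* if $1-|\mu_i|\ge\delta$. Every eigenvalue is $\delta_*$-fast. For fixed $\delta$, put $r=1-\delta/2$, $\rho=1+1/(4\tau)$, and
$$B(z)=\prod_{\mu_i\ \delta\text{-fast}}\frac{\rho(z-\mu_i)}{\rho^2-\bar\mu_iz}.$$
Then $|B|=1$ on $|z|=\rho$. On $|z|=r$, the reciprocal of the $i$th factor has modulus at most
$$\frac{\rho^2-|\mu_i|r}{\rho(r-|\mu_i|)}\le1+\frac{2(\rho-r)}{r-|\mu_i|}\le1+\frac{4\delta}{1-|\mu_i|}.$$
So $|1/B|\le e^{4\delta\tau}$ on that circle.

Let $\sum_{n\ge1}c_nz^{-n}$ be the sum of the principal parts of $p/B$ at the zeros of $B$, and set
$$F_\delta(z)=B(z)\sum_{n\ge1}c_nz^{-n}.$$
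This function is analytic near $\{|z|\le\rho\}$, and its Taylor coefficients $F_{\delta,n}$ are real. It agrees with $p$, with multiplicity, at the $\delta$-fast eigenvalues. Parseval's identity on the two circles gives
$$\sum_nF_{\delta,n}^2\rho^{2n}=\sum_nc_n^2\rho^{-2n}\le\sum_nc_n^2r^{-2n}\le e^{8\delta\tau}\sum_np_n^2r^{2n}\le\frac{4\tau}{N^2}\,e^{8\delta\tau-\delta N}.$$
By (3), $\rho\beta\ge1+1/(8\tau)$, so that $\sum_n(\rho\beta)^{-2n}\le9\tau$. The Cauchy–Schwarz inequality then yields
$$\sum_n|F_{\delta,n}|\beta^{-n}\le\frac{6\tau}Ne^{-\delta N/4}. \tag{4}$$

Put $F_2=0$ and $S_\delta=(F_\delta-F_{2\delta})(L)$. On $W$ we have $\sum_\delta S_\delta=F_{\delta_*}(L)=p(L)$. The operator $S_\delta$ annihilates the generalized eigenspaces of the $2\delta$-fast eigenvalues. Hence $U_\delta=S_\delta W$ has dimension at most
$$k_\delta=\#\{i:1-|\mu_i|<2\delta\},$$
and summing geometric series shows that $\sum_\delta k_\delta/\delta\le4\tau$.

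Let $E$ be the set on which $\Lambda_{U_\delta}\le e^{\delta N/8}$ for every $\delta$. By (2) and Markov's inequality,
$$Q(E^c)\le\sum_\delta\frac{32k_\delta}{\delta N}\le\frac{128\tau}N.$$
For $y\in E$ and $h\in W$, (1) and (4) give
$$|p(L)h(y)|\le\sum_\delta e^{\delta N/8}\|S_\delta h\|_y\le\frac{12\tau}N\|h\|_y\sum_\delta e^{-\delta N/8}.$$
The last sum is less than one, because $\delta_*N\ge8$. We have proved the following result.

**Theorem 1** *Let $Q$ be stationary, and let $W\subset L^\infty(Q)$ be finite-dimensional and $L$-invariant, with all eigenvalues in the open unit disc. Under (3), there is a set $E$ with $Q(E)\ge1-128\tau/N$ such that*
$$|p(L)h(y)|\le\frac{12\tau}{N}\,\big(p(L)|h|\big)(y)\qquad\text{for all }y\in E,\ h\in W.$$

The use of Blaschke products and interpolation to bound functions of a transition operator comes from Nikolski [12] and Szehr, Reeb and Wolf [15]. The proof of (2) is an $L^1$ analogue of the log-determinant argument in regression, as in Lai and Wei [10]. What matters in Theorem 1 is that both sides are evaluated at the same $y$, and that one set $E$ serves for all $h$.

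## 3 An Exact Deletion Rule Based on the Output

A *rule* is a sequence of Borel functions $q_n\ge0$ on $\Omega$ with $\sum_{n\ge0}q_n=1$. Given the path $y$, it selects $T=n$ with probability $q_n(y)$. If $Y$ has density $h$, then $\theta^TY$ has density $\sum_nL^n(q_nh)$.

Let $V\subset L^\infty(Q)$ be finite-dimensional and $L$-invariant, with $1\in V$, and let $V_0$ be its mean-zero part. Assume that the eigenvalues $\mu_i$ of $L$ on $V_0$ differ from $1$, and put $\kappa_V=\sum_i|1-\mu_i|^{-1}$. We shall construct a rule and a function $b$ such that
$$\sum_nL^n(q_nh)=\int h\,dQ\qquad(h\in V), \tag{5}$$
$$\sum_nn^{1/7}q_n\le b,\qquad\int b\,dQ\le C_*\kappa_V^{1/7},\qquad\int bh\,dQ=0\quad(h\in V_0). \tag{6}$$
All constants in this section are absolute. If $V_0=\{0\}$, take $T=0$ and $b=0$. Otherwise $\kappa_V\ge1/2$, and we apply three rules in succession, each to the path left by its predecessor.

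The first rule ignores the data. Suppose that $1-|\mu_i|<|1-\mu_i|/2$. Then $|\arg\mu_i|>|1-\mu_i|/2$, so $\operatorname{Re}\mu_i^n\le0$ for some positive integer $n\le8/|1-\mu_i|$. The polynomial
$$z^{2n}-2(\operatorname{Re}\mu_i^n)z^n+|\mu_i|^{2n}$$
has non-negative coefficients and vanishes at $\mu_i$. The normalized product $\chi$ of these polynomials is the generating function of a delay $T_0\le16\kappa_V$.

This delay maps $V_0$ onto $W=\chi(L)V_0$. Only eigenvalues with $1-|\mu_i|\ge|1-\mu_i|/2$ survive on $W$. Theorem 1 therefore applies to $W$ with $\tau=\lceil2\kappa_V\rceil\le4\kappa_V$.

The second rule annihilates $W$, and is built in stages. Put
$$x_j=M^{2^j},\quad N_j=\tau x_j\quad(j\ge0),\qquad\epsilon_j=2C_1/x_{j-1}\quad(j\ge1).$$
The constant $C_1$ is fixed in (8) below and does not depend on $M$. The integer $M\ge16$ is then chosen so that $2\sum_j\epsilon_j\le1$. Let $p^j$ be the distribution $p$ of section 2 for $N=N_j$.

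We construct weights $q_n^j\ge0$ for $j\ge1$. Write
$$u_j=1-2\sum_{i\ge j}\epsilon_i-\sum_{1\le i<j}\sum_nq_n^i$$
for the probability still unallocated at stage $j$, apart from a reserve $2\epsilon_i$ for each stage $i\ge j$. The weights will satisfy
$$u_j\ge0,\qquad q_n^j\le4(u_j+\epsilon_j)p_n^j\le4p_n^j,\qquad\sum_nL^n(q_n^jh)=0\quad(h\in W). \tag{7}$$

Suppose that the earlier stages are complete and that $u_j\ge0$. Let $\beta$, $p$, $\|\cdot\|_y$ and $E$ refer to $N=N_j$. Put $\psi(z)=N^{-1}\sum_{n<N}z^n$ and $\phi(z)=p(z)\psi(z)$. Since $\beta^{-N}\le4$, we have $\phi_n\le4p_n$. If we allocated $u_j$ according to $\phi$ and $\epsilon_j$ according to $p$, the error at $y$ would be the linear functional
$$\mathcal E_y(h)=\phi(L)(u_jh)(y)+\epsilon_j\,p(L)h(y).$$
We claim that
$$|\mathcal E_y(h)|\le\frac{C_1}{x_{j-1}}\|h\|_y=\frac{\epsilon_j}2\|h\|_y\qquad(y\in E,\ h\in W). \tag{8}$$

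Indeed, (7) for the earlier stages shows that, with a constant $a\in[0,1]$,
$$u_jh=ah-\sum_{i<j}\sum_n(I-L^n)(q_n^ih).$$
Apply Theorem 1 to $h$ and to $\psi(L)h$, noting that $\|\psi(L)h\|_y\le4\|h\|_y$. This bounds the contributions of $\epsilon_jp(L)h$ and of $ah$ by a total of $60\|h\|_y/x_j$.

For the remaining terms, use $\psi(z)(1-z^n)=N^{-1}(1-z^N)\sum_{k<n}z^k$. By (1) and (7),
$$|\phi(L)(I-L^n)(q_n^ih)(y)|\le\frac{20}{N_j}\,n\beta^{-n}p_n^i\,\|h\|_y.$$
Since $N_j\ge16N_i$, we have $\sum_nn\beta^{-n}p_n^i\le CN_i$. Also $\sum_{i<j}N_i/N_j\le2/x_{j-1}$. This proves (8).

The reserve can now cancel the error exactly. For $y\in E$, consider the differentiable convex function
$$g\mapsto\epsilon_j\big(p(L)\sqrt{1+g^2}\,\big)(y)+\mathcal E_y(g),\qquad g\in W.$$
By (8), it is at least $\epsilon_j\|g\|_y/2$, and it is constant along the null space of $\|\cdot\|_y$. It therefore has a minimizer. Let $g_y$ be the one of least Euclidean norm. It is measurable in $y$, being the limit of the unique minimizers obtained by adding a vanishing quadratic penalty. With $\sigma(s)=s/\sqrt{1+s^2}$, the first-order condition reads
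$$\epsilon_j\,p(L)\big(\sigma(g_y)h\big)(y)+\mathcal E_y(h)=0\qquad(h\in W). \tag{9}$$
Define
$$q_n^j(y)=1_E(\theta^ny)\Big[\phi_nu_j(y)+\epsilon_jp_n\big(1+\sigma(g_{\theta^ny}(y))\big)\Big].$$
The value of $L^nf$ at $y$ involves $f$ only at paths whose $n$th shift is $y$. So $\sum_nL^n(q_n^jh)(y)$ vanishes off $E$, and on $E$ it is the left side of (9). Because $|\sigma|<1$, the weights are non-negative, obey the bounds in (7), and sum to at most $u_j+2\epsilon_j$. Thus $u_{j+1}\ge0$, and the induction is complete.

The definition also gives $u_{j+1}\le2\epsilon_j+\sum_n\phi_n1_{E^c}\circ\theta^n$. Hence $\int u_{j+1}\,dQ\le2\epsilon_j+128/x_j$, and so
$$\int(u_j+\epsilon_j)\,dQ\le Cx_j^{-1/4}\qquad(j\ge1).$$
It follows that the weights $\sum_jq_n^j$ sum over $n$ to one, a.e. They define a rule $T_1$ that annihilates $W$.

By (7), $\int u_jh\,dQ=0$ for $h\in W$. For $\alpha\in\{1/7,1/5\}$, the function
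$$b_\alpha=4\sum_j(u_j+\epsilon_j)\sum_nn^\alpha p_n^j$$
therefore dominates $\mathrm E(T_1^\alpha\mid Y)$, is orthogonal to $W$, and satisfies
$$\int b_\alpha\,dQ\le C\sum_jx_j^{-1/4}(\tau x_j)^\alpha\le C\tau^\alpha. \tag{10}$$

After the first two rules, every probability density in $V$ has become the same density $f$, namely that of $\theta^{T_1}Y$ under $Q$. The third rule carries $f$ to $1$ by the filling scheme of Chacon and Ornstein [5] and Rost [14]. Set
$$f_0=f,\qquad s_n=f_n\wedge\Big(1-\sum_{k<n}s_k\Big),\qquad f_{n+1}=L(f_n-s_n).$$
Having reached $n$, let $T_2$ stop with probability $(s_n/f_n)(\theta^ny)$, where $0/0=1$. If the path has density $f$, then its $n$th shift has density $f_n$ on $\{T_2\ge n\}$ and density $s_n$ on $\{T_2=n\}$.

To bound $T_2$, let $w_n=\sum_{k<n}(f_k-s_k)$, so that $\int w_n\,dQ=\mathrm E(T_2\wedge n)$. We have $w_{n+1}=f+Lw_n-\sum_{k\le n}s_k$, and the last sum equals one wherever $w_{n+1}>0$. Thus
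$$w_{n+1}\le(f-1+Lw_n)^+.$$
For $m\ge1$, write $f-1=(I-L)D+v$, where
$$D=\frac1m\sum_{k<m}\sum_{i<k}L^if\ge0,\qquad v=\frac1m\sum_{k<m}L^kf-1.$$
Induction gives $w_n\le D+\sum_{k<n}L^kv^+$.

If $J$ is independent and uniform on $\{0,\dots,m-1\}$, then $\int v^+dQ$ is the total variation distance between $\theta^{T_1+J}Y$ and $\theta^JY$ under $Q$. This is at most $\mathrm E\min(1,T_1/m)$, which is at most $C(\tau/m)^{1/5}$ by (10). Taking $m=\lceil\tau^{1/6}n^{5/6}\rceil$, we get
$$\mathrm P(T_2\ge n)\le\frac mn+C\Big(\frac\tau m\Big)^{1/5}\le C\Big(\frac\tau n\Big)^{1/6}.$$
In particular $T_2$ is finite and $\mathrm ET_2^{1/7}\le C\tau^{1/7}$. The function $\sum_ns_n\le1$ has integral one, so it equals one.

The composite rule $T=T_0+T_1+T_2$ therefore satisfies (5). For (6), take
$$b(Y)=\mathrm E\big(T_0^{1/7}+b_{1/7}(\theta^{T_0}Y)+T_2^{1/7}\,\big|\,Y\big).$$
Each term is orthogonal to $V_0$: the first is constant, $T_0$ maps $V_0$ into $W$, and $T_0+T_1$ annihilates $V_0$.

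Finally, return to the hidden chain. The densities $h_x=dQ_x/dQ$ are bounded by $1/\pi(x)$ and satisfy $Lh_x=\sum_{x'}P(x,x')h_{x'}$. Take $V$ to be their span. The action of $L$ on $V_0$ is a quotient of the action of $P$ on zero-sum row vectors, so $\kappa_V\le\kappa$. This establishes our main result.

**Theorem 2** *There is an absolute constant $C_*$ such that (5) and (6) can be met for every space $V$ as above. In particular, for every finite irreducible chain and every finite-valued sensor, there is a rule $T$, depending on the model and the output path, such that for all $x$ and all $s>0$,*
$$\mathrm P_x(\theta^TY\in\cdot)=Q,\qquad\mathrm P_x(T>s)\le C_*(\kappa/s)^{1/7}.$$

The rule looks at the entire output, but it has a finite-horizon version. Put $q_n^{(m)}=\mathrm E_Q(q_n\mid Y_0,\dots,Y_{m-1})$ for $1\le n\le m$, and assign the remaining probability to $n=0$. By martingale convergence,
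$$\sum_n\int|q_n^{(m)}-q_n|\,dQ\to0\qquad(m\to\infty). \tag{11}$$
Since $Q_x\le Q/\pi(x)$, the choice $m=t$ gives a valid family.

Shift-coupling (Aldous and Thorisson [2]) matches given processes by shifts tailored to their laws. In Theorem 2, one shift serves all the laws $Q_x$, although the output need not reveal which of them is in force.

## 4 A Data-Driven Rule for Unknown Models

We now suppose that only the alphabet $A$ is known. One run can teach us $Q$, but it contains only one initial transient. We therefore need a condition tying the transient to $Q$.

For a word $u$, let $1_u$ be the indicator of the paths beginning with $u$, and put $k_u=L^{|u|}1_u$. Up to normalization, $k_u$ is the density of the stationary output following an occurrence of $u$. In this section, $V$ is the span of all the $k_u$. It contains $1$ and lies in the span of the $h_x$. Since $L(1_ak_u)=k_{ua}$, it is invariant under each map $h\mapsto L(1_ah)$, and hence under $L$. So Theorem 2 applies, with $\kappa_V\le\kappa$.

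Call the model *identifiable* if $Lh_x\in V$ for every $x$. To give examples, put $M_a=\operatorname{diag}(o(\cdot,a))P$, and let $M_u$ be the corresponding product along $u$. Then $k_u$ is the output density for the initial measure $\pi M_u$, while $Lh_x$ is that for $P(x,\cdot)$.

(i) *Fully observed chains are identifiable.* Here $\pi M_x=\pi(x)P(x,\cdot)$.

(ii) *Reversible chains are identifiable for every sensor.* The output law depends on an initial density in $L^2(\pi)$ only through its projection on $O=\operatorname{span}\{M_u1\}$. Since $O$ is $P$-invariant and $P$ is self-adjoint, this projection commutes with $P$. The density of $P(x,\cdot)$ is in the range of $P$, so its projection lies in $PO$. The density of $\pi M_u$ is $PM_{\tilde u}1$, where $\tilde u$ is the reversed word, and these densities span $PO$.

(iii) *For a fixed noiseless sensor, Lebesgue-almost every $P$ is identifiable.* Constant sensors are trivial. Otherwise, let $P_a$ and $\pi_a$ be the restrictions of $P$ and $\pi$ to the states with output $a$. It suffices that the vectors $\pi_aP_a^k$, $k\ge0$, span all row vectors on those states. This is the non-vanishing of a rational function of $P$, so one example is enough. Take $P(x,x')=c_x1\{x=x'\}+(1-c_x)/d$ with distinct $c_x\in(0,1)$. Then $\pi_a(I-P_a)$ is a non-zero constant vector. Its images under the powers of $P_a$ have the same span as the Vandermonde vectors $(c_x^k)_x$.

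The algorithm first estimates the eigenvalues, to set a budget. Within that budget, it makes the retained path as nearly stationary, and as nearly independent of the past, as the data allow.

Let $m=\lfloor\sqrt{\log t}\rfloor$. A *candidate* is a pair $(q,b)$ of functions of the first $m$ letters, where $q$ is a rule supported on $\{0,\dots,m\}$ and $\sum_nn^{1/7}q_n\le b\le m$.

For a law $R$ on $A^{4m}$, let $R(v)$ be the probability that the block begins with $v$. Write the block as a "past" $U\in A^m$ followed by $y\in A^{3m}$, and define
$$\begin{aligned}D_R(q,b)={}&\sum_{u\in A^m}\sum_{z\in A^{2m}}\Big|\mathrm E_R\Big[1\{U=u\}\sum_nq_n(y)1_z(\theta^ny)\Big]-R(u)R(z)\Big|\\&+\sum_{u\in A^m}\Big|\mathrm E_R\big[1\{U=u\}b(y)\big]-R(u)\,\mathrm E_Rb(y)\Big|.\end{aligned}$$

1. Simulate to time $t$, and put $Y'=\theta Y$. Draw $J$ independently and uniformly from the integers in $[t/4,t/2]$. Let $R$ be the empirical law of the $\lfloor t/4\rfloor$ blocks of $Y'$ of length $4m$ that start at $J,J+1,\dots$.

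2. Form the matrices $H_l=(R(uz))$ and $H_l'=(\sum_aR(uaz))$, indexed by $u,z\in A^l$. Let $\hat r$ be the number of singular values of $H_m$ exceeding $t^{-1/4}$. Let $U_1\Sigma U_2^\top$ be the singular value decomposition of $H_{\hat r}$, truncated to rank $\hat r$. From the eigenvalues of $\Sigma^{-1}U_1^\top H'_{\hat r}U_2$, discard the one nearest to $1$. Let $\hat\kappa$ be the sum of $|1-\mu|^{-1}$ over the others.

3. Choose a candidate minimizing $D_R(q,b)+(\mathrm E_Rb-C_*\hat\kappa^{1/7})^+$. This is a finite linear program.

4. Set $T(t)=1+n$ with probability $q_n(Y')$.

Ties are broken in a fixed way. If step 2 is undefined or $\hat r>m$, use $q_0=1$ and $b=0$. For the finitely many $t$ too small to carry out step 1, use $T(t)=0$.

Conditions a and b are clear. We verify c and d for an identifiable model, allowing the constants $C$ to depend on the model.

Let $r=\dim V$. The spans of $\{k_u:|u|=l\}$ increase with $l$, since $k_u=\sum_ak_{au}$. They are constant once two consecutive ones agree, since $k_{ua}=L(1_ak_u)$. Likewise, the common kernels in $V$ of the functionals $h\mapsto\int1_zh\,dQ$, $|z|=l$, decrease strictly until they reach $\{0\}$. Hence, for $l\ge r$,
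$$\text{the }k_u\text{ with }|u|=l\text{ span }V,\text{ and the }1_z\text{ with }|z|=l\text{ separate }V. \tag{12}$$

Let $\xi(y)$ be the candidate computed from the blocks at the start of a path $y$, so that the algorithm uses $\xi(\theta^JY')$. We first study $\xi$ under $Q$.

The partial sums of $P^n-\Pi$ are bounded, where $\Pi$ has all rows equal to $\pi$. So each block frequency has variance at most $Cm/t$. Since $|A|^{4m}=t^{o(1)}$,
$$\mathrm E_Q\sum_{v\in A^{4m}}|R(v)-Q(v)|\le t^{-1/2+o(1)}. \tag{13}$$
For exact frequencies and $l\ge r$, the entries of $H_l$ and $H'_l$ are $\int1_zk_u\,dQ$ and $\int1_zLk_u\,dQ$. By (12), $H_l$ then has rank $r$, and the matrix in step 2, formed with $\hat r=r$, has the eigenvalues of $L$ on $V$. The exact $H_r$ is obtained by summing rows and columns of the exact $H_m$. The $r$th singular value of the latter is therefore at least $C^{-1}|A|^{-m}$. With (13), this shows that $Q(\hat r=r)\to1$ and that $\hat\kappa\to\kappa_V$ in probability.

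By (13), the objective in step 3 is within $o(1)$ in probability, uniformly over candidates, of the objective formed with $Q$ and $\kappa_V$. Put
$$\Delta_qh=\sum_nL^n(q_nh)-\int h\,dQ.$$
Then
$$D_Q(q,b)=\sum_{u,z}\Big|\int1_z\,\Delta_qk_u\,dQ\Big|+\sum_u\Big|\int b\,(k_u-Q(u))\,dQ\Big|.$$
Take the pair in Theorem 2. Approximate its rule as in (11), and replace its $b$ by $m\wedge\mathrm E_Q(b\mid Y_0,\dots,Y_{m-1})$. This gives a candidate whose objective tends to zero, because $\sum_{|u|=m}k_u=1$. Consequently the selected pair $\xi=(q^\xi,b^\xi)$ satisfies
$$D_Q(\xi)+\Big(\int b^\xi\,dQ-C_*\kappa_V^{1/7}\Big)^+\to0\quad\text{in }Q\text{-probability}. \tag{14}$$

Next, fix $x$ and let $h=Lh_x\in V$ be the density of $Y'$. We claim that, for $m\ge r$, every fixed candidate and every Borel set $\Gamma$,
$$\int|\Delta_qh|\,(1_\Gamma\circ\theta^m)\,dQ\le CD_Q(q,b)\,Q(\Gamma),\qquad\int bh\,dQ\le\int b\,dQ+CD_Q(q,b). \tag{15}$$
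By (12) and the identity $k_u=\sum_ak_{au}$, we can write $h=\sum_{|u|=m}c_uk_u$ with coefficients bounded independently of $m$. This gives the second inequality, and also
$$\sum_{|z|=2m}\Big|\int1_z\Delta_qh\,dQ\Big|\le CD_Q(q,b).$$
For $w\in A^m$, the function $g_w=L^m(1_w\Delta_qh)$ lies in $V$, because each $q_n$ depends only on the first $m$ letters. Equivalence of norms on $V$, with (12), gives
$$\|g_w\|_\infty\le C\sum_{|z|=r}\Big|\int1_zg_w\,dQ\Big|\le C\sum_{|z|=m}\Big|\int1_{wz}\Delta_qh\,dQ\Big|.$$
The first integral in (15) equals $\sum_w\int_\Gamma|g_w|\,dQ$, so the claim follows.

It remains to allow for the fact that the retained path contains the data used for fitting. This is the purpose of $J$. For a Borel set $\Gamma$,
$$\mathrm P_x(\theta^{T(t)}Y\in\Gamma)=\sum_{n\le m}\mathrm E_J\int h(y)\,q_n^{\xi(\theta^Jy)}(y)\,1_\Gamma(\theta^ny)\,Q(dy).$$
Replacing $J$ by $J+n$ in the $n$th term changes the sum by at most $Cm^2/t$. After this replacement, the candidate is determined by $J$ and the retained path. With $\zeta$ ranging over the finitely many values of $\xi$, the sum becomes
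$$Q(\Gamma)+\mathrm E_J\sum_\zeta\int_\Gamma(\Delta_{q^\zeta}h)\,1\{\xi\circ\theta^J=\zeta\}\,dQ.$$
Since $J\ge m$, (15) bounds the last term in absolute value by $C\,\mathrm E_QD_Q(\xi)$. The same argument applies with $D_Q$ replaced by its first sum, which is at most $2$. The term is therefore at most $C\,\mathrm E_Q\min(2,D_Q(\xi))$, uniformly in $\Gamma$. By (14), this proves c.

For d, put $g_\zeta=h\sum_{n>s}q_n^\zeta$. Then
$$\mathrm P_x(T(t)>1+s)=\sum_\zeta\int(\mathrm E_JL^Jg_\zeta)\,1\{\xi=\zeta\}\,dQ.$$
The function $L^mg_\zeta$ lies in $V$ and is bounded by $\|h\|_\infty$. Since $I-L$ is invertible on $V_0$, it follows that $\mathrm E_JL^Jg_\zeta=\int g_\zeta\,dQ+O(1/t)$, uniformly in $\zeta$. Moreover
$$\int g_\zeta\,dQ\le\min\Big(1,\ s^{-1/7}\int b^\zeta h\,dQ\Big).$$
Applying (14) and (15) gives the tail bound in the next theorem, and hence d.

**Theorem 3** *Algorithm 1–4 is valid for every identifiable model with a finite irreducible hidden chain and output alphabet $A$. For every initial state $x$ and every $s>0$,*
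$$\limsup_{t\to\infty}\mathrm P_x(T(t)>1+s)\le C_*(\kappa/s)^{1/7}.$$

The algorithm needs no bound on the number of states, on the mixing time, or on the strength of the signal. Step 2 is standard: the rank method goes back to Gilbert [6], and spectral estimators of this type appear in Hsu, Kakade and Zhang [9].

## 5 Lower Bounds on the Amount of Deletion

The idea of this section is that a statistic of the output which barely changes over $s$ shifts cannot be freed of the transient by deleting only $s$ observations.

Suppose that a–c hold for every $x$. Let $h$ be a finite zero-sum combination of the $h_x$. Let $\ell$ be a real function on $\Omega$, and let $g$ be $\ell$ clipped to $[-1,1]$. Condition c gives $\mathrm E_\pi[h(Y)g(\theta^{T(t)}Y)]\to0$. Splitting according to whether $T(t)\le s$, and using the Cauchy–Schwarz inequality in $L^2(Q)$, we get
$$\int hg\,dQ\le\|h\|_2\Big(\big\|\max_{n\le s}|\ell\circ\theta^n-\ell|\big\|_2+2\liminf_{t\to\infty}\mathrm P_\pi(T(t)>s)^{1/2}\Big). \tag{16}$$
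We shall take $A=\{-1,1\}$ and $\ell(y)=\sum_ka_ky_k$, with $\sum_ka_k^2=1$. Under fair coin tossing, $\mathrm E\ell^4\le3$. Since $\ell g\ge\ell^2-\ell^4/4$, it follows that
$$\mathrm E\,\ell g\ge1/4. \tag{17}$$

Let $P$ be irreducible and aperiodic, with $d$ distinct eigenvalues. The Blaschke product
$$B(z)=\prod_i\frac{z-\lambda_i}{1-\lambda_iz}=\sum_nB_nz^n$$
has real coefficients and $B(1)=1$. Its derivative at $1$ is
$$K_*=B'(1)=\sum_i\frac{1+\lambda_i}{1-\lambda_i}=2K-d+1.$$
On the unit circle, $|1-B|^2=2\operatorname{Re}(1-B)=\sum_nB_n|1-z^n|^2$. The mean of $|1-B|^2/|1-z|^2$ is therefore $\sum_nnB_n=K_*$. So we may define $\ell$ by
$$\sum_ka_kz^k=K_*^{-1/2}\,\frac{1-B(z)}{1-z}.$$

Since $|1-B|\le2$, Parseval's identity and the fourth-moment bound give, under fair coin tossing,
$$\|\ell\circ\theta^{n'}-\ell\circ\theta^n\|_4\le C(|n'-n|/K_*)^{1/2},$$
with $C$ absolute. Each interval $[0,n]$ with $n\le s$ is a union of dyadic intervals of distinct lengths, and $[0,s]$ contains at most $s/2^i$ dyadic intervals of length $2^i$. Hence
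$$\big\|\max_{n\le s}|\ell\circ\theta^n-\ell|\big\|_4\le C\sum_{2^i\le s}(s/2^i)^{1/4}(2^i/K_*)^{1/2}\le C(s/K_*)^{1/2}. \tag{18}$$
This is at most $1/16$ when $s=cK_*$, for an absolute $c>0$.

We now realize $\ell$ by a weak sensor. Choose a real function $f$ on the states, with $\pi f=0$ and $|f|\le1$, that has a non-zero component in every non-unit eigenspace. By partial fractions, there is a real zero-sum row vector $v$ with $vP^kf=a_k$ for all $k$. For $0<\epsilon\le1/2$, put
$$o(x,\pm1)=\frac{1\pm\epsilon f(x)}2,\qquad h=\frac1\epsilon\sum_xv(x)h_x=\frac1\epsilon\,\mathrm E_\pi(\eta\mid Y),$$
where $\eta=v(X_0)/\pi(X_0)$.

Let $\mathcal F_k=\sigma(Y_0,\dots,Y_{k-1})$ and $m_k=\mathrm E_\pi(f(X_k)\mid\mathcal F_k)$. Since $Y_k$ is binary, the martingale expansion of $h$ is
$$h=\sum_k\operatorname{Cov}_\pi(\eta,f(X_k)\mid\mathcal F_k)\,\frac{Y_k-\epsilon m_k}{1-\epsilon^2m_k^2}.$$
As $\epsilon\to0$, the $k$th covariance tends uniformly to $vP^kf=a_k$.

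The covariances also decay geometrically in $k$, uniformly in $\epsilon$ and the path. To see this, choose $j$ with $P^j>0$. Given $\mathcal F_k$, the sequence $X_0,\dots,X_k$ is Markov. Its $j$-step transition probabilities from $x$ to $x'$ are proportional to $M_w(x,x')\gamma(x')$, for some $w\in A^j$ and some positive function $\gamma$. Because $4^{-j}P^j\le M_w\le P^j$, these kernels satisfy a uniform Doeblin condition.

Thus $h\to\ell$ uniformly as $\epsilon\to0$. Meanwhile $Q$ tends weakly to fair coin tossing, and $\ell$ is continuous. For small $\epsilon$, substituting (17) and (18) into (16) gives the following.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For every irreducible aperiodic $P$ on $d$ states with $d$ distinct eigenvalues, there is a binary sensor such that every family satisfying a–c for all $x$ has*
$$\liminf_{t\to\infty}\sum_x\pi(x)\,\mathrm P_x\big(T(t)>c(2K-d+1)\big)\ge\frac1{256}.$$
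*This includes families designed with full knowledge of the model.*

Suppose that $P$ is also reversible and $d\ge3$. Since $\operatorname{tr}P\ge0$, the mean of the $\lambda_i$ is at least $-1/2$. Convexity then gives $K_*\ge(d-1)/3$, and so $\kappa=K\le2K_*$. For each such chain, the order of deletion in Theorems 2 and 3 is therefore the best possible over sensors. Some assumption on multiplicities is needed, since $T=1$ is exact when $P=\Pi$.

Without reversibility, suppose instead that $P(x,x)\ge1/2$ for all $x$. Then $K\ge d-1$, so $K_*\ge K$. The bounds now agree to within a logarithm, because
$$\kappa\le4K(1+\log d). \tag{19}$$
To prove (19), let $H(x,x')$ denote mean hitting times. Let $Z$ be the group inverse of $I-P$, so that $Z(x',x')-Z(x,x')=\pi(x')H(x,x')$; see [1]. For $\rho>0$, the matrix $R=\rho((1+\rho)I-P)^{-1}$ is stochastic, and
$$\sum_i\frac1{1+\rho-\lambda_i}=\operatorname{tr}\big((I-R)Z\big)\le\sum_{x'}\pi(x')\max_xH(x,x')\le2K.$$
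The last step is the triangle inequality through a $\pi$-distributed state. Every term on the left has non-negative real part, and the real part is at least $1/(2\rho)$ if $|1-\lambda_i|\le\rho$. The $k$th smallest of the $|1-\lambda_i|$ is thus at least $k/(4K)$, which gives (19).

We turn finally to the hypotheses of identifiability and finiteness. Let $(Y_n:n\in\mathbb Z)$ be independent fair signs, and fix $\delta\in(0,1)$. Independently for each $n$, put $Z_n=Y_n$ with probability $\delta$, and $Z_n=Z_{n+1}$ otherwise. Then $X_n=(Y_n,Z_n)$ is a stationary irreducible Markov chain in reversed time, and hence in forward time. Its output law $Q$ does not depend on $\delta$. One zero-sum combination of its densities $h_x$ is
$$\mathrm E(Z_0\mid Y)=\delta\sum_{k\ge0}(1-\delta)^kY_k.$$
By the identity theorem for power series, these functions, as $\delta$ varies, span a dense subspace of the closed $L^2$ span of the $Y_k$, $k\ge0$.

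A family valid for every $\delta$ would therefore satisfy (16) with $h=\ell=k^{-1/2}\sum_{i<k}y_i$. By (17),
$$\frac14\le\frac{2s}{\sqrt k}+2\liminf_{t\to\infty}\mathrm P_\pi(T(t)>s)^{1/2}.$$
Letting $k\to\infty$ and then $s\to\infty$ contradicts tightness.

The same obstruction occurs within a single countable model. Fix distinct numbers $\delta_1,\delta_2,\ldots\in[1/3,2/3]$, and add an index $I_n$ to the state. With probability $\delta_{I_{n+1}}$, put $Z_n=Y_n$ and draw $I_n$ afresh from a fixed law of full support. Otherwise put $(Z_n,I_n)=(Z_{n+1},I_{n+1})$. This gives a stationary irreducible chain in which $\mathrm E(Z_01\{I_0=i\}\mid Y)$ is a positive multiple of $\sum_k(1-\delta_i)^kY_k$. The $\delta_i$ have a limit point in $(0,1)$, so the preceding argument applies.

**Theorem 5** *No family is valid for all irreducible four-state chains with a noiseless binary sensor. Moreover, there is an irreducible positive recurrent chain on a countable state space, with a noiseless binary sensor, for which no valid family exists even when the model is known.*

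Thus the countable-state theorem of [7] has no counterpart for general outputs, whereas for identifiable finite models its conclusion survives the hiding of the state.

Some limitations should be kept in mind. It is the retained output that becomes stationary, and we make no such claim for the hidden chain. The constant $C_*$ and the exponent $1/7$ have not been optimized, and we have not bounded the mean deletion. Finally, Theorem 3 is asymptotic, and does not say how long a run must be for a given model.
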